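# When Nash Learning Is Nash Bargaining: The Low-Temperature Limit of NLHF for Mixtures of Asymptotically Gaussian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash learning from human feedback (NLHF) is meant for annotators who disagree. Many algorithms compute its KL-regularized equilibrium, but little is known about what this policy gives each annotator. We study the question for finite mixtures of Bradley–Terry or noiseless reward models as the regularization $\tau$ tends to zero. We assume that some direction improves all rewards, and that the rewards are asymptotically Gaussian under the reference policy, as additive rewards on $n\gg1/\tau$ i.i.d. tokens are. The game then converges to a Colonel Blotto contest. A polarization index $\kappa$, computed from the group weights and the reward covariance, has a sharp threshold at $1$. If $\kappa<1$, which holds whenever all rewards are positively correlated, NLHF selects the **Nash bargaining solution**, at a random strength whose KL cost is uniform on $[0,1/\tau]$. In the limit, a group of weight $w$ receives at least a fraction $0.94\sqrt w$ of the best expected gain available to it at the same KL, and all groups rank the policy's responses alike. If $\kappa>1$, the bargaining lottery is exploitable and disagreement persists. For two negatively correlated rewards we obtain the limit in closed form, with a second threshold beyond which the minority loses almost surely. Two further results hold at finite $\tau$. For exactly Gaussian rewards and $\kappa<1$, an explicit lottery over RLHF policies has exploitability $O(\tau)$. For noiseless annotators with any log-supermodular reward density, the Nash policy is approximately in the core, and it lowers the probability of no event by more than a factor polynomial in $1/\tau$.

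## 1 Introduction

A single reward model cannot represent a population whose members want different things, and fitting one can erase minority preferences (Xiao et al., 2025). NLHF keeps the pairwise preference probabilities and plays the equilibrium of the resulting two-player game, with a KL penalty of strength $\tau$ toward a reference policy (Munos et al., 2024). Recent methods compute this equilibrium at a linear rate (Zhou et al., 2025; Anonymous, 2027).

These guarantees do not say how the equilibrium treats the groups that motivated it. Nash rejection sampling (Anonymous, 2027), our starting point, makes the gap concrete. One of its preference oracles is a mixture of two reward models, and its closest competitor on that task is RLHF on their average. What does the equilibrium of such a mixture look like, and when does it differ from that baseline?

Existing descriptions suggest that NLHF is majority rule. On a fixed finite response set without regularization, a noiseless group holding 51% of the weight gets its favorite response. Language models operate in a different regime: their KL budget is far too small to exhaust the response space, so every reward can still be raised at a price. The penalty then acts like a bid in an all-pay auction.

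We show that this changes the outcome. Suppose the rewards $r_1,\dots,r_k$ are asymptotically Gaussian with covariance $\Sigma$, and the groups have weights $w_i$. Let $\alpha\in(0,\infty)^k$ solve $\alpha_i(\Sigma\alpha)_i=w_i$. When the polarization index $\kappa$ is below $1$, a response $y$ of the Nash policy satisfies

$$\sqrt\tau\,\big(r_1(y),\dots,r_k(y)\big)\ \Longrightarrow\ \sqrt{2U}\;\Sigma\alpha,\qquad U\sim\mathrm{Unif}[0,1].$$

The vector $\Sigma\alpha$ maximizes the Nash product $\prod_i g_i^{w_i}$ over gain vectors $g$ of the same KL cost. The objective contains no welfare criterion and sees only comparisons, yet its solution is the bargaining solution of Nash (1950).

**Contributions.** Except in the last item, we assume asymptotically Gaussian rewards with a common direction of improvement (Assumption 2.3).

- We identify the limit of NLHF as a Colonel Blotto contest. Its equilibria give asymptotically unexploitable lotteries over ordinary RLHF policies (Theorem 2.4).
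- We prove that the bargaining lottery is asymptotically unexploitable if and only if $\kappa\le1$, and that it describes the limit of the Nash policy when $\kappa<1$ (Theorem 3.1). For exactly Gaussian rewards and $\kappa<1$, it stays within a constant number of nats of the Nash policy (Theorem 3.4).
- We solve the case of two reward models for all weights and all correlations in $(-1,1)\setminus\{0\}$. It has three phases (Theorem 4.1).
- For noiseless annotators with a log-supermodular reward density, we prove a proportionality guarantee and a limit on suppressing bad responses. Both hold at every $\tau$ and need no Gaussian assumption (Theorem 2.2).

### 1.1 Related Work

The unregularized NLHF solution is a maximal lottery (Maura-Rivero et al., 2025). Liu et al. (2026) study when it is mixed, and Shi et al. (2025) study its consistency properties. Gölz et al. (2025) bound its worst-case average utility, also under a KL constraint. Hosseini et al. (2026) approximate it at inference time. Work seeking proportionality or fairness has changed the objective (Chakraborty et al., 2024; Zhong et al., 2024; Kim et al., 2025). Yang et al. (2024) analyze single-reward alignment by large deviations. To our knowledge, the low-temperature limit of NLHF with several reward models has not been identified before.

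The closest mathematical work is Jagadeesan et al. (2023), on competition between content producers. Apart from their sign constraints, our limiting contest is the two-producer, quadratic-cost case of their model. They characterize when an equilibrium on a single ray exists, show that its direction maximizes Nash welfare and that its profit is zero, and solve two-user cases. The link between ray equilibria and Nash welfare is theirs, and $\kappa\le1$ is a spectral counterpart of their criterion. Their embeddings are nonnegative, which excludes the conflicts behind both of our thresholds. We add the passage from NLHF to the contest, the conflict phases, uniqueness for $\kappa<1$ with any number of groups, and the finite-temperature bounds.

Uniform bids and rent dissipation are classical in Blotto games and all-pay auctions (Borel, 1953; Myerson, 1993; Baye et al., 1996). Anderson et al. (1998) solve the logit equilibrium of the one-prize auction, which corresponds to one noiseless annotator here. Ewerhart (2017) shows that contests with small noise approach the all-pay auction. Coughlin & Nitzan (1981) derive Nash welfare from electoral competition under an assumed probabilistic voting rule. Our notion of proportionality adapts the core of Fain et al. (2016) and Cheng et al. (2020), with KL as the budget.

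## 2 KL Rent and the Blotto Limit

**Preliminaries.** Fix a prompt and write $\mu=\pi_{\rm ref}$. There are $k$ groups, with weights $w_i>0$ summing to $1$ and rewards $r_i:\mathcal Y\to\mathbb R$. The preference model is

$$\mathcal P=\sum_i w_i\mathcal P_i,\qquad \mathcal P_i(y\succ y')=\sigma\big(r_i(y)-r_i(y')\big).$$

The link $\sigma$ is nondecreasing, with $\sigma(t)+\sigma(-t)=1$ and $\sigma(\infty)=1$. The logistic link gives Bradley–Terry annotators, and the step link gives *noiseless* ones. A policy in place of a response denotes an expectation. The regularized game has payoff

$$\mathcal P_\tau(\pi\succ\pi')=\mathcal P(\pi\succ\pi')-\tau\,\mathrm{KL}(\pi\|\mu)+\tau\,\mathrm{KL}(\pi'\|\mu).$$

The best response to $\pi$ is the Gibbs opponent $\pi^{\rm G}$. Its density with respect to $\mu$ is $e^{\mathcal P(y\succ\pi)/\tau}/Z(\pi)$, where $Z(\pi)$ normalizes. The exploitability of $\pi$ is

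$$\mathcal E_\tau(\pi):=\sup_{\pi'}\mathcal P_\tau(\pi'\succ\pi)-\tfrac12=\tau\,\mathrm{KL}(\pi\|\mu)+\tau\log Z(\pi)-\tfrac12. \tag{2.1}$$

The Nash policy $\pi_\star$ is the unique solution of $\pi=\pi^{\rm G}$, and

$$\mathcal E_\tau(\pi)=\tau\,\mathrm{KL}(\pi\|\pi_\star)+\tau\,\mathrm{KL}(\pi_\star\|\pi^{\rm G}). \tag{2.2}$$

These identities are from Anonymous (2027). Appendix A checks them for general response spaces.

### 2.1 KL Rent

Since $\mathcal E_\tau(\pi_\star)=0$, the Nash policy spends at most $1/(2\tau)$ nats. We call the unspent part the *rent*:

$$v_\tau:=\tfrac12-\tau\,\mathrm{KL}(\pi_\star\|\mu)=\tau\log Z(\pi_\star)\in[0,\tfrac12].$$

For a nonempty coalition $S$ of groups, write $w_S=\sum_{i\in S}w_i$ and $\mathcal P_S=\sum_{i\in S}w_i\mathcal P_i/w_S$.

**Proposition 2.1** (Core and floor). *For every $\tau>0$ the following hold.*

*(i) If $\mathrm{KL}(\pi\|\mu)\le w_S\,\mathrm{KL}(\pi_\star\|\mu)$, then $\mathcal P_S(\pi\succ\pi_\star)\le\frac12+v_\tau/w_S$.*

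*(ii) Every event $A$ satisfies $\pi_\star(A)\ge e^{-v_\tau/\tau}\mu(A)$.*

Small rent therefore has two effects. No coalition can take its proportional share of the KL budget and build a policy that it clearly prefers. But no response is strongly suppressed, even one that every annotator ranks last.

A density $f$ on $\mathbb R^k$ is *log-supermodular* if $f(s\vee s')f(s\wedge s')\ge f(s)f(s')$ for all $s,s'$. Every product density is an example.

**Theorem 2.2** (Small rent under positive dependence). *Suppose the annotators are noiseless and $(r_1,\dots,r_k)$ has a log-supermodular density under $\mu$. Then, for every $\tau>0$,*

$$v_\tau\le\tau\sum_i\log(1+w_i/\tau).$$

*In particular, $\pi_\star(A)\ge\mu(A)\big/\prod_i(1+w_i/\tau)$ for every event $A$.*

With one such annotator, NLHF spends about $1/(2\tau)$ nats and reduces the rate of any behavior by a factor of at most $1+1/\tau$.

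### 2.2 Low-Temperature Limit

Write $r_i=\langle\theta_i,\phi\rangle$, where $\phi:\mathcal Y\to\mathbb R^d$ and the $\theta_i$ span $\mathbb R^d$. Any finite family of rewards has this form. Set $X=\sqrt\tau\,\phi(y)$ and $\Sigma_{ij}=\langle\theta_i,\theta_j\rangle$.

**Assumption 2.3.** As $\tau\to0$, the objects $(\mathcal Y,\mu,\phi)$ may vary, while $w_i$, $\theta_i$ and $\sigma$ are fixed.

- (a) *Asymptotically Gaussian rewards.* For every $\lambda\in\mathbb R^d$, the quantity $\Lambda_\tau(\lambda):=\tau\log\mathbb E_\mu e^{\langle\lambda,X\rangle/\tau}$ is finite and converges to $|\lambda|^2/2$.
- (b) *Common interest.* Some vector $a$ has $\langle\theta_i,a\rangle>0$ for all $i$.

Part (a) holds if $\phi\sim N(0,I)$. It also holds for responses of $n$ i.i.d. tokens with $\phi=n^{-1/2}\sum_t\psi(y_t)$, where $\psi$ is bounded and centered with identity covariance, and $n\tau\to\infty$. Indeed, in that case

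$$\Lambda_\tau(\lambda)=n\tau\log\mathbb E\,e^{\langle\lambda,\psi\rangle/\sqrt{n\tau}}\to|\lambda|^2/2.$$

In both examples $\Sigma$ is the covariance of the rewards. Part (b) is automatic if $\Sigma$ is nonsingular.

Let $\pi_\lambda\propto\mu\,e^{\langle\lambda,X\rangle/\tau}$. This is the KL-regularized RLHF policy for the reward $\langle\lambda,X\rangle$. For a law $\nu$ on $\mathbb R^d$, the *lottery* $\pi_\nu=\int\pi_\lambda\,\nu(d\lambda)$ draws $\lambda$ once and then answers with $\pi_\lambda$.

In the limiting *contest*, each player picks $x\in\mathbb R^d$ and pays $|x|^2/2$. The player with the larger $\langle\theta_i,x\rangle$ wins battlefield $i$, which is worth $w_i$. This is a Blotto game in which resources are bought rather than rationed. For $\nu$ with finite second moment, define

$$W_\nu(x)=\sum_iw_i\,\nu\big(\langle\theta_i,X\rangle\le\langle\theta_i,x\rangle\big),\qquad \Psi_\nu(x)=W_\nu(x)-\tfrac12|x|^2,$$

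$$\mathrm{gap}(\nu)=\sup_x\Psi_\nu(x)+\tfrac12\mathbb E_\nu|X|^2-\tfrac12.$$

The gap is nonnegative, and we call $\nu$ an *equilibrium* if it is zero.

**Theorem 2.4** (Blotto limit). *Under Assumption 2.3, the following hold as $\tau\to0$.*

*(i) The laws of $X$ under $\pi_\star$ are tight, and every limit point $\nu$ is an equilibrium. Along the corresponding subsequence, $\mathbb E_{\pi_\star}X\to\mathbb E_\nu X$ and $\tau\,\mathrm{KL}(\pi_\star\|\mu)\to\frac12\mathbb E_\nu|X|^2$.*

*(ii) For every compactly supported $\nu$, we have $\mathcal E_\tau(\pi_\nu)\to\mathrm{gap}(\nu)$.*

*(iii) Every equilibrium has compact support in the cone generated by the $\theta_i$. Every law supported on at most $m$ points has gap at least $1/(2m)$.*

Thus some lottery over RLHF policies, each trained on a nonnegative combination of the rewards, is asymptotically unexploitable. A single policy $\pi_\lambda$ has limiting exploitability at least $1/2$, even when $k=1$.

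## 3 Nash Bargaining

### 3.1 The Polarization Threshold

Let $\xi$ maximize the strictly concave function $\sum_iw_i\log\langle\theta_i,x\rangle-|x|^2/2$ over the set where all $\langle\theta_i,x\rangle>0$. The first-order condition is

$$\xi=\sum_iw_i\frac{\theta_i}{\langle\theta_i,\xi\rangle}. \tag{3.1}$$

Pairing with $\xi$ gives $|\xi|=1$. Hence $\xi$ maximizes the Nash product on the unit ball. It is the weighted bargaining solution with the reference policy as disagreement point. Define

$$z_i=\frac{\theta_i}{\langle\theta_i,\xi\rangle}-\xi,\qquad C=\sum_iw_iz_iz_i^\top,\qquad \kappa=\|C\|_{\rm op}.$$

Then $z_i\perp\xi$ and $\sum_iw_iz_i=0$. The *polarization index* $\kappa$ compares the strongest direction of disagreement with the direction of agreement.

Let $\nu_{\rm B}$ be the law of $\sqrt{2U}\,\xi$, with $U$ uniform on $[0,1]$. We call $\pi_{\rm B}:=\pi_{\nu_{\rm B}}$ the *bargaining lottery*. Let $D(\pi)$ be the probability that two independent responses from $\pi$ are ranked in strictly opposite orders by some two of the rewards.

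**Theorem 3.1** (Sharp threshold for bargaining). *Under Assumption 2.3, $\mathcal E_\tau(\pi_{\rm B})\to0$ if and only if $\kappa\le1$. In that case $v_\tau\to0$. Moreover:*

*(i) If $\kappa<1$, then $\nu_{\rm B}$ is the only equilibrium. Under $\pi_\star$ we have $X\Rightarrow\sqrt{2U}\,\xi$, and $D(\pi_\star)\to0$.*

*(ii) If $\kappa>1$, then $\liminf_{\tau\to0}D(\pi_\star)>0$.*

*If all entries of $\Sigma$ are nonnegative, then $\kappa\le1$. If all are positive, then $\kappa<1$.*

Below the threshold the Nash policy is mixed, but in the limit it mixes only over quality, on which all groups agree. Diversity of viewpoint necessarily survives above the threshold.

Negative correlations are compatible with $\kappa<1$ when the disagreement is spread over many directions. For example, take equally weighted groups $\xi\pm Ru_j$, where $u_1,\dots,u_{d-1}$ is an orthonormal basis of $\xi^\perp$. Then $\kappa=R^2/(d-1)$, while opposite groups have covariance $1-R^2$.

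**Corollary 3.2** (Square-root share). *Under Assumption 2.3 with $\kappa<1$,*

$$\sqrt\tau\,\mathbb E_{\pi_\star}r_i\ \to\ \tfrac{2\sqrt2}{3}\langle\theta_i,\xi\rangle\ \ge\ \tfrac{2\sqrt2}{3}\sqrt{w_i}\,|\theta_i|.$$

*Among policies that spend $(1+o(1))/(2\tau)$ nats, as $\pi_\star$ does, the largest possible limit is $|\theta_i|$.*

### 3.2 The Bargaining Lottery

By (3.1), $\xi=\sum_i\alpha_i\theta_i$, where $\alpha$ is the unique positive solution of $\alpha_i(\Sigma\alpha)_i=w_i$. The lottery therefore needs only the reward models, their weights and their covariance. It uses no self-play and no opponent samples.

> **Algorithm 1: Bargaining lottery**
>
> **Require:** rewards $r_i$, weights $w_i$, covariance $\Sigma$, temperature $\tau$
> 1. Find $\alpha>0$ with $\alpha_i(\Sigma\alpha)_i=w_i$ for all $i$.
> 2. Draw $U\sim\mathrm{Unif}[0,1]$.
> 3. **Return** a response from the RLHF policy proportional to $\mu(y)\exp\big(\sqrt{2U/\tau}\,\sum_i\alpha_ir_i(y)\big)$.

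**Corollary 3.3** (Finitely many RLHF runs). *Under Assumption 2.3 with $\kappa\le1$, draw $U$ uniformly from $\{(j-\frac12)/m:1\le j\le m\}$ instead. The limiting exploitability is exactly $1/(2m)$. This is optimal among lotteries over $m$ fixed values of $\lambda$.*

For Gaussian features the guarantee holds at finite temperature.

**Theorem 3.4** (Finite-temperature bound). *Suppose $\phi\sim N(0,I)$ under $\mu$, Assumption 2.3(b) holds, and $\kappa<1$. Let $\sigma$ be the distribution function of a symmetric noise of finite variance $\varsigma^2$, with ties split evenly. Put*

$$B=4+\frac{\operatorname{tr}C}{1-\kappa}+\frac{\varsigma^2}{2}\sum_i\frac{w_i}{\langle\theta_i,\xi\rangle^2}.$$

*Then, for every $0<\tau\le1$,*

$$\mathcal E_\tau(\pi_{\rm B})\le B\tau,\qquad \mathrm{KL}(\pi_{\rm B}\|\pi_\star)\le B,\qquad v_\tau\le\sqrt{8(B+1)\tau}.$$

The theorem covers Bradley–Terry annotators, for whom $\varsigma^2<3.3$. Both policies are about $1/(2\tau)$ nats from the reference, while the divergence between them stays bounded.

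## 4 Two Reward Models and Comparison with RLHF

### 4.1 Three Phases

Let $k=d=2$ and $w_1\ge w_2$. The contest depends only on the directions of the $\theta_i$, so take them to be unit vectors with correlation $\rho=\langle\theta_1,\theta_2\rangle\in(-1,1)$. Appendix D shows that

$$\kappa=1-\frac{\rho}{\langle\theta_1,\xi\rangle\langle\theta_2,\xi\rangle}.$$

Theorem 3.1 therefore settles $\rho>0$. For $\rho<0$, put $\chi=|\rho|$, $\gamma=\chi(w_1-w_2)/2$ and $\omega^2=w_1w_2-\chi^2/4$, and define

$$\lambda_1(t)=ce^{-\gamma t}\Big(\cos\omega t+\frac\chi2\,\frac{\sin\omega t}{\omega}\Big),\qquad \lambda_2(t)=ce^{-\gamma t}\,w_2\frac{\sin\omega t}{\omega}. \tag{4.1}$$

The functions are hyperbolic when $\omega^2<0$ and are defined by continuity when $\omega=0$. Let $t_0$ be the first positive zero of $\lambda_1$, or $\infty$ if there is none. Choose $c>0$ so that $(1-\chi^2)\lambda_1\lambda_2$ is a probability density on $(0,t_0)$.

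**Theorem 4.1** (Conflicting rewards). *Under Assumption 2.3 with $-1<\rho<0$, the unique equilibrium is the law of $\lambda_1(t)\theta_1+\lambda_2(t)\theta_2$, where $t$ has the density above. Hence $X$ converges to this law under $\pi_\star$. Along the curve, one reward falls as the other rises.*

*(i) If $\rho^2<4w_1w_2$, each group's limiting reward takes both signs with positive probability.*

*(ii) If $\rho^2\ge4w_1w_2$, the minority's limiting reward is negative almost surely, and $v_\tau\to w_2$.*

**Table 1:** The limit of NLHF with two reward models. Gains are relative to the reference policy.

| Correlation | Phase | Who gains from a response |
|---|---|---|
| $0<\rho<1$ | Bargaining | Both groups, in a fixed ratio |
| $-2\sqrt{w_1w_2}<\rho<0$ | Rotating favorites | Either group or both, at random |
| $-1<\rho\le-2\sqrt{w_1w_2}$ | Majority rule | Only the majority |

### 4.2 Comparison with RLHF

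RLHF on the averaged reward moves in the direction $w_1\theta_1+w_2\theta_2$. It gives the minority the fraction

$$\frac{w_2+\rho w_1}{\sqrt{w_1^2+w_2^2+2\rho w_1w_2}}$$

of its best gain at the same KL. For $w_2=\rho=0.01$ this is about $0.02$, whereas Corollary 3.2 guarantees $0.094$ under NLHF. With equal weights, equal variances and $\rho>0$, the two methods move in the same direction. They differ only in that NLHF randomizes its strength.

This randomization has a price. When $\kappa<1$, the single RLHF policy $\pi_\xi$ spends asymptotically the same KL as $\pi_\star$ and gives every group $3/(2\sqrt2)\approx1.06$ times its expected gain. In the setting of Theorem 3.4, $\pi_\xi$ gives the event $\{\langle\xi,\phi\rangle\le0\}$ probability at most $e^{-1/(2\tau)}$. Under $\pi_\star$, that event has probability at least $e^{-O(1/\sqrt\tau)}$.

## 5 Conclusion

For mixtures of asymptotically Gaussian rewards with a common interest, low-temperature NLHF is a Blotto contest. Below the polarization threshold it implements Nash bargaining with a square-root guarantee for every group, and an explicit RLHF lottery solves it. Above the threshold it produces responses on which groups disagree, and it can abandon a minority. Vanishing rent explains both its proportionality and its weak suppression of bad responses.

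Several questions remain. For $\kappa>1$ and three or more groups, we neither solve the contest nor prove uniqueness. At $\kappa=1$ we do not identify which equilibrium is selected. The limit theorems do not cover KL budgets comparable to the response length. We report no experiments, and we make no claim about how well the limit describes the runs of Anonymous (2027) at $\tau=0.5$.

## A Additional Background

The Gibbs variational formula states that, for bounded $h$,

$$\sup_{\pi'}\{\mathbb E_{\pi'}h-\tau\,\mathrm{KL}(\pi'\|\mu)\}=\tau\log\mathbb E_\mu e^{h/\tau}. \tag{A.1}$$

The inequality "$\le$" extends to nonnegative $h$ by monotone convergence. Taking $h=\mathcal P(\cdot\succ\pi)$ gives (2.1).

The probability densities with values in $[e^{-1/\tau},e^{1/\tau}]$ form a closed, bounded, convex subset of $L^2(\mu)$, which $\pi\mapsto\pi^{\rm G}$ maps into itself. Weak convergence of densities gives pointwise convergence of $\mathcal P(y\succ\pi)$. By dominated convergence, it then gives norm convergence of $\pi^{\rm G}$. The map is therefore continuous and compact, and Schauder's theorem yields a fixed point $\pi_\star$.

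Since $\mathcal P(\pi_\star\succ\pi_\star)=\frac12$, we have $\mathrm{KL}(\pi_\star\|\mu)=\frac1{2\tau}-\log Z(\pi_\star)$. For any $\pi$ with finite KL,

$$\mathrm{KL}(\pi\|\pi_\star)=\mathrm{KL}(\pi\|\mu)-\mathcal P(\pi\succ\pi_\star)/\tau+\log Z(\pi_\star),$$

$$\mathrm{KL}(\pi_\star\|\pi^{\rm G})=\mathrm{KL}(\pi_\star\|\mu)-\mathcal P(\pi_\star\succ\pi)/\tau+\log Z(\pi).$$

Adding these gives (2.2), which also shows that the equilibrium is unique.

## B Proofs and Additional Results for Section 2

### B.1 Proof of Proposition 2.1

By (A.1), every $\pi$ satisfies $\mathcal P(\pi\succ\pi_\star)\le\tau\,\mathrm{KL}(\pi\|\mu)+v_\tau$. The left side is at least $w_S\mathcal P_S(\pi\succ\pi_\star)$. Under the hypothesis of (i), the right side is at most $w_S/2+v_\tau$. This proves (i).

For (ii), the density of $\pi_\star$ is at least $1/Z(\pi_\star)=e^{-v_\tau/\tau}$. □

### B.2 Proof of Theorem 2.2

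We use the FKG inequality in the form given by Karlin & Rinott (1980): under a log-supermodular density on $\mathbb R^k$, two bounded coordinatewise nonincreasing functions have nonnegative covariance.

Let $F_i$ be the distribution function of $r_i$ under $\pi_\star$. It is continuous because $\pi_\star\ll\mu$. Hence $U_i=F_i(r_i)$ is uniform under $\pi_\star$, and $\mathcal P(y\succ\pi_\star)=\sum_iw_iU_i$.

Under $\pi_\star$, the reward vector has density proportional to $f(s)\prod_ie^{w_iF_i(s_i)/\tau}$. Multiplying by functions of single coordinates preserves log-supermodularity. Applying FKG repeatedly gives

$$\frac1{Z(\pi_\star)}=\mathbb E_{\pi_\star}\prod_ie^{-w_iU_i/\tau}\ \ge\ \prod_i\frac{1-e^{-w_i/\tau}}{w_i/\tau}\ \ge\ \prod_i\frac1{1+w_i/\tau}.$$

Take logarithms, and use Proposition 2.1(ii) for the last claim. □

### B.3 Proof of Theorem 2.4

All limits are along sequences $\tau\to0$. We write $\pi^\tau\rightsquigarrow\nu$ if the law of $X$ under $\pi^\tau$ converges weakly to $\nu$.

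**Lemma B.1.** *We have $\pi_\lambda\rightsquigarrow\delta_\lambda$. Also, $\tau\,\mathrm{KL}(\pi_\lambda\|\mu)\to|\lambda|^2/2$ uniformly on compact sets.*

*Proof.* The functions $\Lambda_\tau$ are finite, convex and differentiable. Pointwise convergence therefore implies locally uniform convergence of the functions and their gradients (Rockafellar, 1970, Theorems 10.8 and 25.7). The second claim follows from

$$\tau\,\mathrm{KL}(\pi_\lambda\|\mu)=\langle\lambda,\nabla\Lambda_\tau(\lambda)\rangle-\Lambda_\tau(\lambda).$$

For a unit vector $u$ and $\varepsilon>0$, Markov's inequality gives

$$\tau\log\pi_\lambda\big(\langle u,X-\lambda\rangle>\varepsilon\big)\le\Lambda_\tau(\lambda+\varepsilon u)-\Lambda_\tau(\lambda)-\varepsilon\langle u,\lambda\rangle-\varepsilon^2\to-\varepsilon^2/2.$$

Apply this to the signed coordinate vectors. □

**Lemma B.2.** *Suppose $\tau\,\mathrm{KL}(\pi^\tau\|\mu)\le K$. Then the laws of $X$ are tight. If $\pi^\tau\rightsquigarrow\nu$, then $\mathbb E_{\pi^\tau}X\to\mathbb E_\nu X$ and*

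$$\tfrac12\mathbb E_\nu|X|^2\le\liminf\tau\,\mathrm{KL}(\pi^\tau\|\mu).$$

*Proof.* For a finite set $\Gamma\subset\mathbb R^d$ containing $0$, put $h(x)=\max_{\lambda\in\Gamma}\{\langle\lambda,x\rangle-|\lambda|^2/2\}\ge0$. Bounding the maximum by a sum gives

$$\tau\log\mathbb E_\mu e^{h(X)/\tau}\le\tau\log|\Gamma|+\max_{\lambda\in\Gamma}\{\Lambda_\tau(\lambda)-|\lambda|^2/2\}\to0.$$

By (A.1), $\mathbb E_{\pi^\tau}h(X)\le\tau\,\mathrm{KL}(\pi^\tau\|\mu)+o(1)$.

First let $\Gamma$ consist of $0$ and the signed coordinate vectors of length $R$. This gives $\limsup\mathbb E_{\pi^\tau}(\|X\|_\infty-R/2)_+\le K/R$ for every $R>0$. Tightness and convergence of the means follow.

For general $\Gamma$, the portmanteau theorem gives $\mathbb E_\nu h\le\liminf\tau\,\mathrm{KL}(\pi^\tau\|\mu)$. Let $\Gamma$ increase to a countable dense set, so that $h\uparrow|x|^2/2$. □

**Lemma B.3.** *Let $\pi^\tau\rightsquigarrow\nu$ and $\tilde\pi^\tau\rightsquigarrow\tilde\nu$. Then*

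$$\limsup\mathcal P(\tilde\pi^\tau\succ\pi^\tau)\le\int W_\nu\,d\tilde\nu.$$

*Moreover, for every $x$ and $\delta>0$, we have $\liminf\mathcal P(\pi_{x+\delta a}\succ\pi^\tau)\ge W_\nu(x)$.*

*Proof.* For $\varepsilon>0$ we have $\sigma(t/\sqrt\tau)\le\mathbf 1\{t\ge-\varepsilon\}+\sigma(-\varepsilon/\sqrt\tau)$, and the last term tends to zero. Apply the portmanteau theorem and let $\varepsilon\downarrow0$. For independent $X\sim\nu$ and $\tilde X\sim\tilde\nu$, this gives

$$\limsup\mathcal P_i(\tilde\pi^\tau\succ\pi^\tau)\le\Pr\big(\langle\theta_i,\tilde X-X\rangle\ge0\big).$$

Summing over $i$ proves the first claim. Exchanging the two policies gives $\liminf\mathcal P_i(\tilde\pi^\tau\succ\pi^\tau)\ge\Pr(\langle\theta_i,\tilde X-X\rangle>0)$. For the second claim, take $\tilde X=x+\delta a$ and use $\langle\theta_i,a\rangle>0$. □

**Lemma B.4.** *Let $\nu$ have finite second moment, and let $X,X'\sim\nu$ be independent. Then*

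$$\mathrm{gap}(\nu)\ge\tfrac12\sum_iw_i\Pr\big(\langle\theta_i,X-X'\rangle=0\big). \tag{B.1}$$

*If $\nu$ is an equilibrium, then:*

*(a) Each $\langle\theta_i,X\rangle$ is atomless, and $\Psi_\nu$ is continuous.*

*(b) $v(\nu):=\frac12-\frac12\mathbb E_\nu|X|^2=\max\Psi_\nu\ge0$.*

*(c) For every equilibrium $\tilde\nu$, including $\nu$ itself, each point of $\operatorname{supp}\tilde\nu$ maximizes $\Psi_\nu$.*

*Proof.* By symmetry, $\int W_\nu\,d\nu$ equals $\frac12$ plus the right side of (B.1). The bound $\sup\Psi_\nu\ge\int\Psi_\nu\,d\nu$ now proves (B.1), and (a) follows. Part (b) restates $\mathrm{gap}(\nu)=0$, together with $\Psi_\nu(0)\ge0$.

For (c), we have $\int W_\nu\,d\tilde\nu+\int W_{\tilde\nu}\,d\nu\ge1$. Therefore

$$\int\Psi_\nu\,d\tilde\nu+\int\Psi_{\tilde\nu}\,d\nu\ge v(\nu)+v(\tilde\nu).$$

By (b), the two integrands are bounded above by $v(\nu)$ and $v(\tilde\nu)$ respectively. Both bounds are thus attained almost surely. Continuity extends the equality to the supports. □

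*Proof of Theorem 2.4.* Suppose $\pi^\tau\rightsquigarrow\nu$. Use $\pi_{x+\delta a}$ as an opponent, apply Lemmas B.1 and B.3, and let $\delta\downarrow0$. This gives

$$\liminf\big\{\mathcal E_\tau(\pi^\tau)-\tau\,\mathrm{KL}(\pi^\tau\|\mu)\big\}\ge\sup_x\Psi_\nu(x)-\tfrac12. \tag{B.2}$$

(i) We have $\tau\,\mathrm{KL}(\pi_\star\|\mu)\le\frac12$, so Lemma B.2 gives tightness and convergence of the means. Take a subsequence with limit $\nu$. Since $\mathcal E_\tau(\pi_\star)=0$, inequality (B.2) says

$$\limsup\tau\,\mathrm{KL}(\pi_\star\|\mu)\le\tfrac12\mathbb E_\nu|X|^2-\mathrm{gap}(\nu).$$

Comparing with Lemma B.2 and using $\mathrm{gap}(\nu)\ge0$ proves both remaining claims.

(ii) Lemma B.1 and dominated convergence give $\pi_\nu\rightsquigarrow\nu$. Convexity of KL and Lemma B.1 give $\limsup\tau\,\mathrm{KL}(\pi_\nu\|\mu)\le\frac12\mathbb E_\nu|X|^2$, and Lemma B.2 gives the matching lower bound. So (B.2) yields $\liminf\mathcal E_\tau(\pi_\nu)\ge\mathrm{gap}(\nu)$.

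For the upper bound, the Gibbs opponent satisfies $\tau\,\mathrm{KL}(\pi_\nu^{\rm G}\|\mu)\le1$. Choose a subsequence that realizes $\limsup\mathcal E_\tau(\pi_\nu)$ and along which $\pi_\nu^{\rm G}\rightsquigarrow\tilde\nu$. Lemmas B.2 and B.3 give

$$\limsup\mathcal E_\tau(\pi_\nu)\le\int\Psi_\nu\,d\tilde\nu+\tfrac12\mathbb E_\nu|X|^2-\tfrac12\le\mathrm{gap}(\nu).$$

(iii) On the support of an equilibrium, $|x|^2/2=W_\nu(x)-v(\nu)\le1$, so the support is compact. Projecting $x$ onto the cone generated by the $\theta_i$ decreases no $\langle\theta_i,x\rangle$, and it strictly decreases $|x|$ if $x$ lies outside the cone. Hence all maximizers of $\Psi_\nu$ lie in the cone. Finally, for a law on at most $m$ points, $\Pr(X=X')\ge1/m$, and (B.1) applies. □

## C Proofs and Additional Results for Section 3

Write $x_\perp=x-\langle\xi,x\rangle\xi$ and $S_i(x)=\langle\xi+z_i,x\rangle=\langle\theta_i,x\rangle/\langle\theta_i,\xi\rangle$. Since $\sum_iw_iz_i=0$,

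$$\sum_iw_iS_i(x)=\langle\xi,x\rangle,\qquad \sum_iw_iS_i(x)^2=\langle\xi,x\rangle^2+x^\top Cx. \tag{C.1}$$

### C.1 Proof of Theorem 3.1

**The bargaining law.** We have $\frac12\mathbb E_{\nu_{\rm B}}|X|^2=\frac12$, so $\mathrm{gap}(\nu_{\rm B})=\sup\Psi_{\nu_{\rm B}}$. Also

$$W_{\nu_{\rm B}}(x)=\sum_iw_i\min\big\{1,\ \tfrac12\big(S_i(x)_+\big)^2\big\}.$$

By (C.1),

$$\Psi_{\nu_{\rm B}}(x)\le\tfrac12\big(x^\top Cx-|x_\perp|^2\big)\le-\tfrac12(1-\kappa)|x_\perp|^2. \tag{C.2}$$

So $\nu_{\rm B}$ is an equilibrium if $\kappa\le1$.

If $\kappa>1$, let $u\perp\xi$ be a unit eigenvector of $C$ with eigenvalue $\kappa$, and take $x=\xi+\delta u$. For small $\delta>0$, all $S_i(x)$ lie in $(0,\sqrt2)$. Hence $\Psi_{\nu_{\rm B}}(x)=(\kappa-1)\delta^2/2>0$. Theorem 2.4(ii) now gives the stated equivalence.

**The rent.** Let $\kappa\le1$ and let $\nu$ be any equilibrium. By Lemma B.4(c), $\Psi_\nu=v(\nu)$ on the segment $[0,\sqrt2]\,\xi$. At its upper end $\Psi_\nu\le1-1=0$, so $v(\nu)=0$. Therefore

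$$W_\nu(t\xi)=t^2/2\qquad(0\le t\le\sqrt2). \tag{C.3}$$

Theorem 2.4(i) gives $v_\tau\to0$.

**Part (i).** If $\kappa<1$, then (C.2) and Lemma B.4(c) place the support of $\nu$ on the line $\mathbb R\xi$. On that line, $W_\nu(t\xi)$ is the distribution function of $\langle\xi,X\rangle$. So (C.3) forces $\nu=\nu_{\rm B}$, and Theorem 2.4(i) gives convergence.

The pairs $(x,x')$ ranked in strictly opposite orders by two groups form an open set $O$. Its closure is null under $\nu_{\rm B}\otimes\nu_{\rm B}$, because all groups rank distinct points of the ray strictly and in the same order. Hence $D(\pi_\star)\to0$.

**Part (ii).** We show that an equilibrium $\nu$ with $(\nu\otimes\nu)(O)=0$ must equal $\nu_{\rm B}$.

Let $F_i$ be the continuous distribution function of $\langle\theta_i,X\rangle$ under $\nu$. Ties and disagreements both have probability zero, so the variables $F_i(\langle\theta_i,X\rangle)$ coincide almost surely. Their common value $U=W_\nu(X)$ is uniform on $[0,1]$.

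By Lemma B.4, $0\le|X|^2/2=U-v(\nu)$ almost surely, and $v(\nu)\ge0$. Hence $v(\nu)=0$ and $|X|=\sqrt{2U}$.

The deviation to $t\xi$ is not profitable, so

$$\sum_iw_i\Pr\big(S_i(X)\le t\big)=W_\nu(t\xi)\le t^2/2\qquad(t\ge0).$$

Taking $t=0$ shows that every $S_i(X)$ is positive almost surely. Integrating the tails and using (C.1) gives

$$\mathbb E\langle\xi,X\rangle=\sum_iw_i\,\mathbb E S_i(X)\ge\int_0^{\sqrt2}\Big(1-\frac{t^2}2\Big)dt=\frac{2\sqrt2}3=\mathbb E|X|.$$

Thus $X=|X|\,\xi$ almost surely, and $\nu=\nu_{\rm B}$.

Now let $\kappa>1$, and suppose $D(\pi_\star)\to0$ along some sequence. Since $O$ is open, any limit point along this sequence is an equilibrium with $(\nu\otimes\nu)(O)=0$. It must be $\nu_{\rm B}$, which is not an equilibrium. This is a contradiction.

**Positive correlations.** Define

$$M=\sum_iw_i(\xi+z_i)(\xi+z_i)^\top=\xi\xi^\top+C,\qquad K_{ij}=w_j\langle\xi+z_i,\xi+z_j\rangle. \tag{C.4}$$

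These matrices have the same nonzero eigenvalues, with multiplicity. The rows of $K$ sum to $1$ by (3.1), and $K_{ij}$ has the sign of $\Sigma_{ij}$.

If all $\Sigma_{ij}\ge0$, then $K$ is stochastic, so $\kappa\le1$. If all $\Sigma_{ij}>0$, Perron's theorem makes the eigenvalue $1$ simple. That eigenvalue belongs to $\xi$, so $\kappa<1$. □

### C.2 Proofs of Corollaries 3.2 and 3.3

The limit in Corollary 3.2 follows from Theorem 2.4(i) and $\mathbb E\sqrt{2U}=2\sqrt2/3$. Since $\|M\|_{\rm op}=1$, equation (C.4) gives $w_i|\xi+z_i|^2\le1$. This is the inequality $\langle\theta_i,\xi\rangle\ge\sqrt{w_i}\,|\theta_i|$.

For policies spending $(1+o(1))/(2\tau)$ nats, Lemma B.2 shows that every limit law has $\mathbb E|X|^2\le1$. Hence $\mathbb E\langle\theta_i,X\rangle\le|\theta_i|$. The policy $\pi_{\theta_i/|\theta_i|}$ attains this value in the limit.

For Corollary 3.3, the discrete $U$ has mean $\frac12$ and satisfies $\Pr(U\le u)\le u+\frac1{2m}$ for $u\ge0$. By (C.1) and $\kappa\le1$, the resulting law $\nu$ has $W_\nu(x)\le\frac12|x|^2+\frac1{2m}$. Its gap is therefore at most $\frac1{2m}$. Parts (ii) and (iii) of Theorem 2.4 finish the proof. □

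### C.3 Proof of Theorem 3.4

Put $\beta=1/\tau\ge1$ and $c_0=\int e^{-t^2/2}dt<2.51$. Under $\pi_{\rm B}$ we have $\phi=T\xi+N$, where $T=\sqrt{2\beta U}$ and $N\sim N(0,I)$ are independent. We bound the two terms of (2.1).

**The KL term.** The density of $\pi_{\rm B}$ with respect to $\mu$ depends only on $\phi_1:=\langle\xi,\phi\rangle$. The density of $T$ is at most $\sqrt{2/\beta}$, and so is that of $\phi_1$. Hence $\phi_1$ has differential entropy at least $\frac12\log(\beta/2)$. Since $\mathbb E\phi_1^2=\beta+1$,

$$\mathrm{KL}(\pi_{\rm B}\|\mu)\le\tfrac12(\beta+1)+\log c_0-\tfrac12\log(\beta/2). \tag{C.5}$$

**The opponent's term.** Let $L$ be an independent copy of the link noise, and set $\eta_i=\langle\xi+z_i,N\rangle+L/\langle\theta_i,\xi\rangle$. These variables are centered and independent of $T$, with

$$V:=\sum_iw_i\,\mathbb E\eta_i^2=1+\operatorname{tr}C+\varsigma^2\sum_i\frac{w_i}{\langle\theta_i,\xi\rangle^2}.$$

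For a response $y$ with $\phi(y)=x$, the bound $\Pr(T<t)\le t^2/(2\beta)$ and (C.1) give

$$\beta\,\mathcal P(y\succ\pi_{\rm B})=\beta\sum_iw_i\Pr\big(T<S_i(x)-\eta_i\big)\le\tfrac12\big(\langle\xi,x\rangle^2+x^\top Cx+V\big).$$

The left side is also at most $\beta$. It is therefore at most $\min\{\beta,\langle\xi,x\rangle^2/2\}+\frac12(x^\top Cx+V)$.

Under $\mu$, the variables $\phi_1$ and $\phi^\top C\phi$ are independent, because $C\xi=0$. Split the first integral below at $|\phi_1|=\sqrt{2\beta}$ and use the Gaussian tail bound. We obtain

$$\mathbb E_\mu e^{\min\{\beta,\phi_1^2/2\}}\le\frac{2\sqrt{2\beta}}{c_0}+1,\qquad \mathbb E_\mu e^{\phi^\top C\phi/2}=\det(I-C)^{-1/2}\le\exp\frac{\operatorname{tr}C}{2(1-\kappa)}.$$

Combine these bounds with (2.1) and (C.5). The terms $\beta/2$ cancel, and so do the terms $\frac12\log\beta$:

$$\beta\,\mathcal E_\tau(\pi_{\rm B})\le\frac12+\log\big(4+c_0\sqrt{2/\beta}\big)+\frac V2+\frac{\operatorname{tr}C}{2(1-\kappa)}\le B.$$

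The last step uses $\log(4+2.51\sqrt2)<2.1$. Identity (2.2) now gives $\mathrm{KL}(\pi_{\rm B}\|\pi_\star)\le B$.

**The rent.** Put $\delta=\sqrt{2(B+1)\tau}$. The claim is $v_\tau\le2\delta$, which is trivial if $\delta\ge1$. Otherwise let $A=\{\phi_1\ge\sqrt{2\beta(1-\delta)}\}$. Then

$$\pi_{\rm B}(A)\ge\delta/2,\qquad \pi_\star(A)\le\frac{e^\beta\mu(A)}{Z(\pi_\star)}\le e^{\beta(\delta-v_\tau)}.$$

Data processing for the indicator of $A$ gives $B\ge\pi_{\rm B}(A)\log(1/\pi_\star(A))-\log2$. Hence $\beta(v_\tau-\delta)\le2(B+1)/\delta=\beta\delta$, as required. □

## D Proofs and Additional Results for Section 4

For $k=d=2$, the matrix $K$ of (C.4) has eigenvalues $1$ and $1-K_{12}-K_{21}$. This gives the formula for $\kappa$.

### D.1 Proof of Theorem 4.1

For $x=\lambda_1\theta_1+\lambda_2\theta_2$, use the coordinates $s_i=\langle\theta_i,x\rangle$. Then $s_1=\lambda_1-\chi\lambda_2$ and $s_2=\lambda_2-\chi\lambda_1$. The cost and its derivatives are

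$$J(s)=\frac{|x|^2}2=\frac{s_1^2+2\chi s_1s_2+s_2^2}{2(1-\chi^2)},\qquad \partial_iJ=\lambda_i.$$

**The curve.** Differentiating (4.1) gives $\dot\lambda_1=\chi w_2\lambda_1-w_1\lambda_2$ and $\dot\lambda_2=w_2\lambda_1-\chi w_1\lambda_2$, with $\lambda(0)=(c,0)$. Therefore

$$\dot s_1=-(1-\chi^2)w_1\lambda_2,\qquad \dot s_2=(1-\chi^2)w_2\lambda_1. \tag{D.1}$$

If $\omega^2>0$, then $\lambda_1$ first vanishes at a finite time $t_0$, and $\lambda_2>0$ on $(0,t_0]$.

If $\omega^2\le0$, both functions are positive for all $t>0$, so $t_0=\infty$. They decay exponentially, because $\gamma^2+\omega^2=w_1w_2(1-\chi^2)>0$. In this case we include the origin as the point of the curve at $t=\infty$.

In both cases $c$ is well defined, $s_1$ strictly decreases, and $s_2$ strictly increases. The ranges of $s_1$ and $s_2$ are

$$R_1=[-\chi q_2,\ q_1],\qquad R_2=[-\chi q_1,\ q_2],\qquad\text{where } q_1=c,\quad q_2=\lambda_2(t_0)\ge0.$$

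Let $\nu$ be the proposed law, and let $F_i$ be the distribution function of $s_i$ under $\nu$. Dividing the density of $t$ by $|\dot s_i|$ gives

$$w_iF_i'(s_i(t))=\lambda_i(t)=\partial_iJ(s(t))\qquad(0<t<t_0). \tag{D.2}$$

So $\Psi_\nu=w_1F_1+w_2F_2-J$ is constant along the curve.

**Deviations inside the rectangle.** Every point of $R_1\times R_2$ has the form $(s_1(t),s_2(t'))$. By (D.1) and (D.2),

$$\frac{d}{dt}\Psi_\nu\big(s_1(t),s_2(t')\big)=-\chi w_1\lambda_2(t)\big(s_2(t)-s_2(t')\big).$$

This is positive for $0<t<t'$ and negative for $t'<t<t_0$. The maximizers of $\Psi_\nu$ within the rectangle are therefore exactly the points of the curve.

**Deviations outside the rectangle.** The function $\Psi_\nu$ is continuous and tends to $-\infty$ at infinity, so it has a global maximizer $s$.

Suppose $s_1\notin R_1$. Then $F_1$ is locally constant, so $\partial_1J(s)=0$, which means $s_2=-s_1/\chi$. If $s_1<-\chi q_2$, then $s_2>q_2$. If $s_1>q_1$, then $s_2<-\chi q_1$. In either case $s_2\notin R_2$.

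The same argument applies with the indices exchanged. So a maximizer outside the rectangle has both coordinates outside their ranges, and hence $\nabla J(s)=0$. This forces $s=0$, which lies in the rectangle, a contradiction.

The global maximizers are thus exactly the points of the curve. Since the marginals are atomless, $\max\Psi_\nu=\int\Psi_\nu\,d\nu=\frac12-\mathbb E_\nu J$. Hence $\nu$ is an equilibrium.

**Uniqueness.** Let $\tilde\nu$ be an equilibrium, with continuous marginal distribution functions $\tilde F_i$. By Lemma B.4(c), $\tilde\nu$ is supported on the curve, and every point of the curve maximizes $\Psi_{\tilde\nu}$.

Take two points $s,s'$ of the curve, and compare each with the deviation that changes only its first coordinate. This gives

$$J(s_1',s_2')-J(s_1,s_2')\ \le\ w_1\big(\tilde F_1(s_1')-\tilde F_1(s_1)\big)\ \le\ J(s_1',s_2)-J(s_1,s_2).$$

Letting $s'\to s$ shows that $w_1\tilde F_1'=\partial_1J$ at interior points of the curve. By (D.2), $\tilde F_1=F_1$. The coordinate $s_1$ parametrizes the curve, so $\tilde\nu=\nu$. Theorem 2.4(i) gives convergence under $\pi_\star$.

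**The two phases.** If $\rho^2<4w_1w_2$, then $q_2>0$. Both $R_1$ and $R_2$ contain $0$ in their interiors, which proves (i).

Otherwise $q_2=0$, so $s_2<0<s_1$ almost surely. The origin is then a point of the curve, and $v(\nu)=\Psi_\nu(0)=w_2$. Theorem 2.4(i) gives $v_\tau\to w_2$, which proves (ii). □
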